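# Sample Complexity Bounds for Restricted Stochastic Shortest Path: The Branching Factor Is the Price of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic shortest path (SSP) with a generative model under the restricted optimality criterion of Tarbouriech et al. (2021). The benchmark is the cheapest stationary policy that is *fast*, meaning that from every state it reaches the goal within $\theta$ times the shortest expected time. Existing algorithms compete with this class but need not return a member of it. We show that returning a near-optimal, approximately fast stationary policy has minimax sample complexity $\widetilde\Theta(\theta DB^2\Gamma SA/\varepsilon^2)$, where $D$ is the diameter, $B$ the value range and $\Gamma$ the branching factor. A single known cost function can therefore require order $S^2A$ samples, as many as all cost functions together. The lower bound also covers randomized policies and estimation of the optimal restricted value. The factor $\Gamma$ disappears if either requirement is dropped: an optimal $\widetilde O(\theta DB^2SA/\varepsilon^2)$ samples yield, in polynomial time, a stationary policy that may be slow, or a fast policy with logarithmic memory.

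## 1 Introduction

A basic fact about reinforcement learning with a generative model is that a good policy costs fewer samples than the model. A Markov decision process (MDP) with $S$ states and $A$ actions has about $S^2A$ transition probabilities, yet the sample complexity of discounted MDPs is linear in $SA$ (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). This remains true with a constraint at the initial distribution (Vaswani et al., 2022). The familiar exception is reward-free learning, where one dataset must serve every reward function (Jin et al., 2020).

In the stochastic shortest path (SSP) setting, costs may vanish and a cheap policy may take arbitrarily long to reach the goal. Tarbouriech et al. (2021) therefore proposed to compete with the set $\Pi_\theta$ of stationary policies that are at most $\theta$ times slower than necessary from every state. Their bound has main term $\widetilde O(\theta DB^3\Gamma SA/\varepsilon^3)$, where the branching factor $\Gamma$ can be of order $S$. They attributed $\Gamma$ to an analysis that estimates the whole kernel, and asked whether the state dependency can be improved. Chen et al. (2023) removed $\Gamma$ and reached the optimal rate $\varepsilon^{-2}$ through a finite-horizon reduction. Both works restrict only the *benchmark*. Neither guarantees that the returned policy satisfies the restriction.

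In this paper we ask for the sample complexity of learning a policy that does. Our main result is that the factor $\Gamma$ is then **necessary**. We also show that it is caused by the conjunction of speed and stationarity:

| Requirement on the output | Minimax sample complexity | Result |
|---|---|---|
| fast and stationary | $\widetilde\Theta(\theta DB^2\,\Gamma SA/\varepsilon^2)$ | Thm. 1 and 2 |
| stationary, possibly slow | $\widetilde\Theta(\theta DB^2\,SA/\varepsilon^2)$ | Thm. 3 |
| fast, with logarithmic memory | $\widetilde\Theta(\theta DB^2\,SA/\varepsilon^2)$ | Thm. 3 |

The benchmark is the same stationary policy in all three rows. A few bits of memory in the output thus save a factor of up to $S$ in data.

The main difficulty in the lower bound is that a deterministic policy contains only $S\log_2A$ bits, so the model cannot be decoded from the output as it is in reward-free lower bounds. We show instead that the speed restriction turns the worth of each action into an $\ell_1$-type functional of its transition probabilities. Such a functional is nearly as hard to estimate as the distribution itself.

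## 2 Preliminaries

**Stochastic shortest path.** An instance has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and an absorbing cost-free goal $g\notin\mathcal S$. Costs $c(s,a)\in[0,1]$ are known. The transition distributions $p_{s,a}$ on $\mathcal S':=\mathcal S\cup\{g\}$ are unknown, and a call to the generative model returns an independent sample from a chosen $p_{s,a}$.

Let $V^\pi(s)$ and $T^\pi(s)$ be the expected cost and the expected number of steps until $\pi$ reaches $g$ from $s$. All value functions are zero at $g$, inequalities between them are component-wise, and $\|\cdot\|$ is the maximum norm. Let $\Pi$ be the set of stationary deterministic policies and $D_s:=\min_{\pi\in\Pi}T^\pi(s)$. We assume that some policy reaches the goal almost surely from every state. One policy in $\Pi$ then attains all the $D_s$ (Bertsekas and Tsitsiklis, 1991).

**Definition 1 (Restricted set; Tarbouriech et al., 2021).** For $\theta\ge1$, let
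$$\Pi_\theta:=\{\pi\in\Pi:\ T^\pi(s)\le\theta D_s\ \text{ for all } s\},\qquad V^\star_\theta(s):=\min_{\pi\in\Pi_\theta}V^\pi(s).$$

**Problem formulation.** The minimizer in Def. 1 depends on $s$, and there may be no policy in $\Pi$ whose value is close to $V_\theta^\star$ at all states (see Sect. 4.1). We therefore fix an initial state $s_0$.

**Definition 2.** A policy is *$\varepsilon$-good* if $V^\pi(s_0)\le V_\theta^\star(s_0)+\varepsilon$. It is *$\rho$-fast* if its expected time to the goal is at most $\rho\theta D_s$ from every state $s$. For a policy with memory, this must hold for every content of the memory.

Thus $\Pi_\theta$ consists of the $1$-fast policies in $\Pi$. A fast policy with memory gives the same assurance as a fast stationary one: at any point of any trajectory, the expected remaining time is within the budget of the current state.

Let $\mathfrak M$ be the class of instances in which every $p_{s,a}$ has support of size at most $\Gamma$, $\max_sD_s\le D$, and some $\pi\in\Pi_\theta$ attaining $V_\theta^\star(s_0)$ has $\|V^\pi\|\le B$. The learner knows $\theta,\Gamma,D,B$. Since costs are at most one, we may assume $B\le\theta D$. We take $0<\varepsilon\le\min\{1,B\}$ and write
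$$\alpha:=\varepsilon/B,\qquad T:=\theta D.$$
The notation $\widetilde O$ hides polylogarithmic factors in $S,A,T,1/\varepsilon$ and $1/\delta$.

## 3 A first approach: Learning the Whole Model

In all upper bounds we multiply the costs by $T/B$. Cost and time then both have range $T$, and the target accuracy becomes $\alpha T$. We set
$$\eta:=\alpha/24,\qquad \kappa^2:=\eta^2/(48T).$$
For a distribution $P$ and a function $f\ge0$ on $\mathcal S'$, let $Pf$ and $\sigma_P(f)$ be the mean and standard deviation of $f$. We call a distribution $\tilde P$ *accurate on $f$* if
$$|\tilde Pf-Pf|\le e_P(f):=\kappa\,\sigma_P(f)+\kappa^2\|f\|. \tag{1}$$

Our algorithms share the following value iteration scheme, which perturbs costs as in Tarbouriech et al. (2021).

> **Algorithm 1: SOLVE.** *Input:* a cost function $\ell\ge0$.
> 1. Set $v:=0$.
> 2. For each $(s,a)$, obtain an estimate $\tilde p_{s,a}$ that is accurate on $v$. Set $Q(s,a):=\ell(s,a)+2\eta+\tilde p_{s,a}v$.
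> 3. If $\min_aQ(s,a)>v(s)+\eta/2$ for some $s$, increase $v(s)$ by $\eta/2$ at one such state and return to step 2.
> 4. Output $v$ and a policy that is greedy for $Q$.

With unit costs, it provides a nearly fastest policy $\pi_0$ and estimated time budgets $b$:
$$(d,\pi_0):=\mathrm{SOLVE}(1),\qquad b:=(1+\eta)(1+5\eta)\,\theta d. \tag{2}$$

After $\widetilde O(\Gamma/\kappa^2)$ samples per pair, the empirical model is accurate on all functions at once (Lem. 4). We can then search for the best fast policy in it.

> **Algorithm 2: Fast stationary policy.**
> 1. Draw $\lceil2\Gamma\kappa^{-2}\log(2\Gamma SA/\delta)\rceil$ samples per pair and form the empirical model $\hat p$.
> 2. Compute Eq. 2 with $\tilde p=\hat p$.
> 3. For $\pi\in\Pi$, let $v^\pi$ and $w^\pi$ be its values in $\hat p$ for the costs $c+\eta$ and $1+\eta$.
> 4. Among the policies with $v^\pi\le2T$ and $w^\pi\le b$, output one that minimizes $v^\pi(s_0)$.

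**Theorem 1.** *On every instance of $\mathfrak M$, with probability at least $1-\delta$, Alg. 2 returns an $\varepsilon$-good, $(1+\alpha)$-fast policy in $\Pi$. Its sample complexity is*
$$O\Big(\frac{\theta DB^2\Gamma SA}{\varepsilon^2}\log\frac{2\Gamma SA}{\delta}\Big).$$

The same samples serve every cost function and initial state for which the instance lies in $\mathfrak M$. By analogy with discounted MDPs, one would expect a finer argument to remove $\Gamma$ when there is only one cost function. The next section shows that no algorithm can do so.

## 4 Main Result

### 4.1 Fast Stationary Policies

**Theorem 2.** *There are absolute constants $\Gamma_0,c_0>0$ such that the following holds. Let $\Gamma_0\le\Gamma\le S$, $A\ge3$, $\theta D\ge2\log_2S$, and*
$$2\le R\le\min\{\theta/2,\,D/4\},\qquad B\le \frac{D}{6R},\qquad \alpha\le\frac{c_0}{\log\Gamma}.$$
*Consider any one of the following tasks:*

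*(a) return an $\varepsilon$-good, $R$-fast stationary deterministic policy;*

*(b) return an $\varepsilon$-good, $(1+R\alpha)$-fast stationary randomized policy;*

*(c) return a number within $\varepsilon$ of $V_\theta^\star(s_0)$.*

*If an algorithm solves the task with probability at least $3/4$ on every instance of $\mathfrak M$, then on some instance its expected number of calls is at least*
$$c_0\,\frac{\theta DB^2\,\Gamma SA}{\varepsilon^2\log\Gamma}.$$
*This holds even if the algorithm is given all the $D_s$.*

The case $R=2$ matches Thm. 1 in every parameter, up to two logarithmic factors. When $D\ge2\theta$ we may take $R=\theta/2$. The task is then equally hard if the learner may return any policy in the much larger set $\Pi_{\theta^2/2}$.

**Proof sketch.** Let $\beta:=B/2$. The construction rests on a gadget with two states $x$ and $y$, where $D_y=RD_x$. At $y$, the agent can pay $\beta$ to finish quickly or finish slowly for free. At $x$, it can pay $2\beta$ to finish or move to $y$ for free. The two free choices together exceed the time budget of $x$. A fast stationary deterministic policy therefore has two useful options:
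$$(V(x),V(y))=(\beta,\beta)\qquad\text{or}\qquad(V(x),V(y))=(2\beta,0).$$
In particular $V^\star_\theta=(\beta,0)$, and no policy in $\Pi$ is at distance less than $\beta$ from this vector.

Now take $m\approx\Gamma/4$ gadgets. Consider an action that waits about $\theta D$ steps and then enters $x_j$ or $y_j$ with probabilities $(1\pm\gamma u_j)/(2m)$, where $u\in[-1,1]^m$ is unknown. With the best option in each gadget, this action costs
$$\beta\Big(1-\frac\gamma m\sum_{j=1}^m\max\{-u_j,0\}\Big).$$
This is a non-smooth functional of $u$. We use the moment-matching method developed for such functionals (Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2018). It gives two priors on $u$ whose costs differ by order $\varepsilon$, but which cannot be distinguished with fewer than order $\theta D\Gamma/(\alpha^2\log\Gamma)$ samples.

Finally, we let order $SA$ such actions share the same gadgets, and draw only one of them from the better prior. The learner must pay this price for a constant fraction of them. The proof is in App. D.

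### 4.2 Dropping Either Requirement

In the gadget, a policy that remembers whether it entered at $x$ or at $y$ attains $(\beta,0)$ and is still fast. It needs no knowledge of $u$. We now show that memory removes the factor $\Gamma$ on every instance.

The algorithm maintains at each state a convex set of attainable (cost, time) pairs. This follows the promised-value method of Abreu et al. (1990), with a grid of directions as in Judd et al. (2003). See Zhang et al. (2022) for planning under similar constraints in a known model. For $\lambda\in[0,1]$ and $z\in\mathbb R^2$, write $\langle\lambda,z\rangle:=\lambda z_1+(1-\lambda)z_2$.

> **Algorithm 3: Fast policy with memory.** Let $H:=\lceil8TD/\varepsilon\rceil$, and let $\Lambda$ be the uniform grid on $[0,1]$ with $\lceil8T/\eta\rceil$ intervals.
>
> Compute Eq. 2 and set $K_0(s):=\{(0,d(s))\}$. For $h=0,\dots,H$:
> 1. For each $\lambda\in\Lambda$ and $s$, let $z_{h,\lambda}(s)=(v_{h,\lambda}(s),w_{h,\lambda}(s))$ minimize $\langle\lambda,\cdot\rangle$ over $K_h(s)$.
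> 2. For each $(\lambda,s,a)$, obtain one estimate $\tilde p$ of $p_{s,a}$ that is accurate on $v_{h,\lambda}$, $w_{h,\lambda}$ and $\langle\lambda,z_{h,\lambda}\rangle$. Form the candidate
> $$y_{h,\lambda,a}(s):=\big(c(s,a)+\eta+\tilde p\,v_{h,\lambda},\ \ 1+\eta+\tilde p\,w_{h,\lambda}\big).$$
> 3. Discard the candidates outside $[0,4T]^2$. Let $K_{h+1}(s)$ be the convex hull of the remaining ones, intersected with $[0,2T]\times[0,b(s)]$.
>
> *Output:* the following policy, with memory $(h,\lambda)$ initially equal to $(H,1)$. At $s$ with $h\ge1$, write $z_{h,\lambda}(s)$ as a convex combination of retained candidates $y_{h-1,\lambda',a}(s)$. Draw $(\lambda',a)$ with these weights, play $a$, and store $(h-1,\lambda')$. When $h=0$, follow $\pi_0$.

Alg. 1 and 3 request accuracy on only polynomially many functions. These functions depend on the data, so a union bound over them does not apply. In Lem. 5 we answer all the requests from $\widetilde O(\kappa^{-2})$ samples per pair by reweighting the samples.

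**Theorem 3.** *With $\widetilde O(\theta DB^2SA/\varepsilon^2)$ calls and a number of arithmetic operations polynomial in $S,A,T,1/\varepsilon,\log(1/\delta)$, one can compute on every instance of $\mathfrak M$, with probability at least $1-\delta$:*

*(a) an $\varepsilon$-good policy in $\Pi$ that reaches the goal almost surely;*

*(b) an $\varepsilon$-good, $(1+\alpha)$-fast randomized policy with $O(\log(2\theta D/\varepsilon))$ bits of memory.*

*Both outputs $\hat\pi$ satisfy $V^{\hat\pi}\le V^\pi+\varepsilon$ at all states, for every $\pi\in\Pi_\theta$ with $\|V^\pi\|\le B$. Conversely, under the conditions of Thm. 2, returning an $\varepsilon$-good policy of any kind with probability $3/4$ requires $\Omega(\theta DB^2SA/\varepsilon^2)$ calls.*

The analysis (App. E) compares $K_h(s)$ with the unknown benchmark one direction at a time. Convexity then gives a single point that is good in both cost and time. The values of fast stationary policies do not form a convex set, so this step has no stationary counterpart.

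## 5 Discussion

The question of Tarbouriech et al. (2021) about the state dependency has two answers. If only the benchmark is restricted, $\Gamma$ can be removed, as Chen et al. (2023) showed. Thm. 3 strengthens this by making the output either stationary and deterministic, or fast at every history, at the same rate. If the output must be both stationary and fast, the dependency $\Gamma SA$ of the original paper is optimal up to logarithms.

Thm. 2(c) gives a second separation: matching the value $V_\theta^\star(s_0)$ takes a factor of about $\Gamma$ fewer samples than estimating it. In discounted MDPs the two tasks have the same minimax rate. The obstacle is purely statistical, since the hard instances are solved by inspection once $p$ is known.

State-dependent budgets allow the large slack $R$, but the phenomenon does not rely on them. Suppose that deterministic policies must instead satisfy a uniform bound $\|T^\pi\|\le T$, the type of restriction used by Chen et al. (2023). In App. D, delete the rush moves, give the link and free moves duration $0.6T$, and give the pay moves and arms duration $0.1T$. If $\max\{B,\log_2S\}\le0.1T$, the gadget has the same two options. The same proof then gives $\Omega(TB^2\Gamma SA/(\varepsilon^2\log\Gamma))$.

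Some questions remain. Our upper bounds assume known bounds $B$ and $D$, and Alg. 2 enumerates policies. The lower bound requires $\theta\ge4$ and $\varepsilon=O(B/\log\Gamma)$. We also do not know how much slack beyond $R$ a stationary policy needs before $\Gamma$ disappears.

## References

- D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- D. P. Bertsekas, J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
- T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
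- L. Chen, A. Tirinzoni, M. Pirotta, A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- K. L. Judd, S. Yeltekin, J. Conklin. Computing supergame equilibria. *Econometrica*, 2003.
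- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. *ALT*, 2021. arXiv:2604.16111.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
- H. Zhang, Y. Cheng, V. Conitzer. Planning with participation constraints. *AAAI*, 2022.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

## Appendix A. High-probability Events

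**Lemma 4.** *With probability at least $1-\delta$, every $\hat p_{s,a}$ in Alg. 2 is accurate on every $f\ge0$.*

*Proof.* Let $L:=\log(2\Gamma SA/\delta)$ and let $n$ be the number of samples per pair. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat P(y)-P(y)|\le\sqrt{2P(y)L/n}+L/n$ for every $P=p_{s,a}$ and every $y$ in its support. Cauchy–Schwarz gives
$$|\hat Pf-Pf|=\Big|\sum_y(\hat P(y)-P(y))(f(y)-Pf)\Big|\le\sqrt{\tfrac{2\Gamma L}n}\,\sigma_P(f)+\tfrac{\Gamma L}n\|f\|\le e_P(f).\qquad\blacksquare$$

The next lemma is needed only for Thm. 3. It draws on multiplicative weights for query answering (Hardt and Rothblum, 2010) and on description-length arguments (Dwork et al., 2015). Reweighting samples by successive corrections also appears in Gribelyuk et al. (2026). We need the variance-sensitive guarantee of Eq. 1, and we prove it directly.

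**Lemma 5.** *Let $P$ be a distribution on $\mathcal S'$, $\kappa,\delta\in(0,1)$ and $k\ge1$. There is a polynomial-time procedure that draws $\kappa^{-2}\,\mathrm{polylog}(2Sk/(\kappa\delta))$ samples from $P$ and then answers $k$ requests. A request consists of at most three non-negative functions, which may depend on earlier answers and on randomness independent of the samples. With probability at least $1-\delta$, every answer is a distribution accurate on all the functions in its request.*

*Proof.* **Parameters.** Let $X:=S+1$. For an integer $N$, put $\bar Z:=\lfloor2N\log X\rfloor$ and $J:=\lceil\log_2(\bar Z+1)\rceil+1$. Take the least $N$ with $N\ge36(J+1)^2/\kappa^2$, and set
$$k':=k+\bar Z+1,\quad G:=12(\lceil\log_2N\rceil+1),\quad L:=\log(X(12N+1)),\quad\iota:=\log(16Jk'G/\delta).$$
Draw $J$ batches of $n:=\lceil24NL\iota\rceil$ samples, with empirical distributions $\hat P_1,\dots,\hat P_J$. Let $P_0$ be uniform and $P_j:=(12N\hat P_j+P_0)/(12N+1)$.

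**Procedure.** We maintain distributions $Q_j\propto P_je^{F_j}$ for $0\le j\le J$, starting from $F_j=0$. Scale each non-zero requested function $q$ to have $\|q\|=1$. The current *tests* are the at most $G$ functions
$$\pm2^{-i}(q-Q_0q),\qquad\pm2^{-i}(q-Q_0q)^2,\qquad0\le i\le\lceil\log_2N\rceil.$$
A pair $(Q,Q')$ *fails* the test $\phi$ if
$$\log Qe^{\phi}+2\log Q'e^{-\phi/2}\le-1/N.$$
In each step, find the first $(j,\phi)$, in a fixed order of indices, such that $(Q_j,Q_{j+1})$ fails $\phi$. Make a *correction on edge $j$*: add $\phi$ to $F_j$ and subtract $\phi/2$ from $F_{j+1}$. If there is no such $(j,\phi)$, or if $\bar Z+1$ corrections have already been made, answer $Q_0$ and read the next request. There are at most $k'$ steps.

**Step 1: a fixed function.** For fixed $F$, $j\ge1$ and an integer $r\ge1$, we claim
$$\mathbb P\Big(\log P_je^F\le PF-\frac r{6N}\Big)\le e^{-r\iota}. \tag{3}$$
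Put $Y:=F-PF+r/(6N)$, so that the event is $P_je^Y\le1$. Every point has $P_j$-mass at least $e^{-L}$, so the event is empty unless $Y\le L$.

Let $t:=1/(2L)$. For $y\le L$ we have $\exp(-t(e^y-1))\le1-ty$. Indeed, $\log(1-ty)+t(e^y-1)$ vanishes at zero, and its derivative $t(e^y-1/(1-ty))$ has the sign of $y$ on $(-\infty,L]$. Hence $P\exp(-t(e^Y-1))\le e^{-tr/(6N)}$.

The event implies $\hat P_j(e^Y-1)\le1/(12N)$. By Markov's inequality, its probability is at most $\exp(-tn(2r-1)/(12N))\le e^{-r\iota}$.

**Step 2: a union bound.** The *record* of batch $j$ lists the step, edge and test index of each correction that changes $F_j$. There are at most $(2k'G)^r$ records of length $r$.

Given the record, the other batches and the outside randomness, the run can be reproduced without batch $j$. At a recorded step we apply the recorded correction. At any other step we examine only the edges that do not involve $Q_j$. Each possible record therefore determines a function $F_j$, its value after the last entry, that is independent of batch $j$.

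We apply Eq. 3 to all records. Except with probability $J\sum_{r\ge1}(2k'Ge^{-\iota})^r\le\delta/4$, at all times and for all $j\ge1$,
$$\log P_je^{F_j}-PF_j\ge-\frac{m_{j-1}+m_j}{6N}. \tag{4}$$
Here $m_j$ counts the corrections made so far on edge $j$, and $m_J:=0$.

We also apply Eq. 3 with $r=1$ to the at most $k'G$ tests of the run reproduced from the empty record of batch $J$. Except with probability $\delta/16$, they all satisfy $\log P_Je^\phi>P\phi-1/(6N)$. Since $2\log Pe^{-\phi/2}\ge-P\phi$ by Jensen's inequality, $(P_J,P)$ passes all these tests.

**Step 3: counting corrections.** Define
$$\Psi:=\sum_{j=0}^J2^j\big(\log P_je^{F_j}-PF_j\big),\qquad Z:=\sum_j2^jm_j.$$
A correction on edge $j$ leaves $\sum_i2^iF_i$ unchanged and lowers $\Psi$ by at least $2^j/N$. The term $j=0$ is at least $-\log X$. By Eq. 4,
$$-Z/N\ge\Psi\ge-\log X-Z/(2N).$$
Thus $Z\le\bar Z<2^{J-1}$. The limit on corrections is never reached, and the record of batch $J$ stays empty. Setting $Q_{J+1}:=P$, we conclude that at each answer all the pairs $(Q_j,Q_{j+1})$, $0\le j\le J$, pass all tests.

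**Step 4: accuracy.** Let $f$ be $q-Q_0q$ or its square, and let $\varsigma^2:=\max\{Q_jf^2,Q_{j+1}f^2\}\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, passing the tests $\pm2^{-i}f$ gives
$$|Q_jf-Q_{j+1}f|\le 2^i/N+\tfrac32\,2^{-i}\varsigma^2.$$
Take $i=0$ if $\varsigma\sqrt N\le1$, and otherwise take $\varsigma\sqrt N\le2^i\le2\varsigma\sqrt N$. In both cases,
$$|Q_jf-Q_{j+1}f|\le3\varsigma/\sqrt N+1/N. \tag{5}$$
Put $\sigma_j^2:=Q_j(q-Q_0q)^2$. For the squared function we have $\varsigma\le\max\{\sigma_j,\sigma_{j+1}\}$, and Eq. 5 yields $|\sigma_j-\sigma_{j+1}|\le4/\sqrt N$.

Let $E:=|Pq-Q_0q|$ and $\xi:=(J+1)/\sqrt N\le\kappa/6$. Since $\sigma_{J+1}\le\sigma_P(q)+E$, every $\sigma_j$ is at most $\sigma_P(q)+E+4\xi$. Summing Eq. 5 over $j$ for $f=q-Q_0q$ gives
$$E\le3\xi(\sigma_P(q)+E+4\xi)+\xi^2.$$
As $3\xi\le1/2$, we obtain $E\le6\xi\sigma_P(q)+26\xi^2\le\kappa\sigma_P(q)+\kappa^2$. $\blacksquare$

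## Appendix B. Useful Results

Let $V_\ell^\pi$ denote the value of $\pi$ for a cost function $\ell\ge0$. Iterating the inequality below shows that, for any finite $W\ge0$ and in any model,
$$W(s)\ge\ell(s,\pi(s))+p_{s,\pi(s)}W\ \text{ for all }s\quad\Longrightarrow\quad V_\ell^\pi\le W. \tag{6}$$

Set $\mu:=\eta/(8T)$ and define on $[0,4T]$
$$\psi(z):=z+\mu z(8T-z),\qquad\chi(z):=z+\mu z^2.$$
Both functions vanish at zero and have slopes in $[1,1+\eta]$, and $\psi$ is concave. Parts (i) and (ii) below take the place of the total-variance argument of Azar et al. (2013). Part (iii) is a monotonicity property in the spirit of Zhang et al. (2021).

**Lemma 6.** *Let $P$ be a distribution, $f:\mathcal S'\to[0,4T]$, $z\in[0,4T]$ and $\ell\ge0$.*

*(i) If $z\ge\ell+\eta+Pf-e_P(f)$, then $\psi(z)\ge\ell+P\psi(f)$.*

*(ii) If $z\ge\ell+\eta+Pf$, then $\chi(z)\ge\ell+P\chi(f)+2e_P(\chi(f))$.*

*(iii) If $\tilde P$ is accurate on $f$ and $f\le U$, then $\tilde Pf\le PU+2e_P(U)$.*

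*Proof.* Write $\sigma:=\sigma_P(f)$. Then $P\psi(f)=\psi(Pf)-\mu\sigma^2$ and $P\chi(f)=\chi(Pf)+\mu\sigma^2$.

(i) We have $e_P(f)\le\mu\sigma^2/2+\kappa^2/(2\mu)+4\kappa^2T\le\mu\sigma^2/2+\eta$. Hence $z-Pf\ge\ell-\mu\sigma^2/2$. The slopes of $\psi$ lie in $[1,2]$, so $\psi(z)-\psi(Pf)\ge\ell-\mu\sigma^2$.

(ii) We have $\chi(z)-\chi(Pf)\ge\ell+\eta$. Since $\chi$ is $2$-Lipschitz,
$$2e_P(\chi(f))\le4\kappa\sigma+16\kappa^2T\le\mu\sigma^2+4\kappa^2/\mu+\eta^2/3\le\mu\sigma^2+\eta.$$

(iii) We have $\sigma\le\sigma_P(U)+\sqrt{\|U\|\,P(U-f)}$. Hence $\kappa\sigma\le\kappa\sigma_P(U)+P(U-f)+\kappa^2\|U\|/4$. Substitute this in Eq. 1. $\blacksquare$

**Comparison functions.** Let $\pi\in\Pi_\theta$ and let $\ell\in\{c,1\}$ satisfy $\|V_\ell^\pi\|\le T$, which is automatic for $\ell=1$. Define $U_\ell^\pi:=\chi(V_\ell^\pi+3\eta T^\pi)$. Applying Lem. 6(ii) to the Bellman equation for the cost $\ell+3\eta$ gives, with $P=p_{s,\pi(s)}$,
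$$U_\ell^\pi(s)\ge\ell(s,\pi(s))+2\eta+PU_\ell^\pi+2e_P(U_\ell^\pi). \tag{7}$$
From $\chi(z)\le(1+\eta)z$ we also get
$$U_\ell^\pi\le2T,\qquad U_1^\pi\le(1+5\eta)T^\pi,\qquad(1+\eta)U_c^\pi\le V^\pi+7\eta T. \tag{8}$$
In the original cost units, $7\eta T$ equals $7\varepsilon/24$.

**Lemma 7.** *Suppose that all requested estimates are accurate, and let $\pi,\ell$ be as above. Then $\mathrm{SOLVE}(\ell)$ stops within $4ST/\eta+1$ iterations, and its output $(v,\hat\pi)$ satisfies*
$$v\le U_\ell^\pi,\qquad V_\ell^{\hat\pi}+\tfrac\eta2T^{\hat\pi}\le\psi(v)\le(1+\eta)v.$$

*Proof.* Suppose that $v\le U_\ell^\pi$ and that $v(s)$ is about to increase. By Lem. 6(iii) and Eq. 7,
$$v(s)+\eta/2<Q(s,\pi(s))\le U_\ell^\pi(s).$$
So $v\le U_\ell^\pi\le2T$ throughout, which also bounds the number of iterations. At termination,
$$v(s)\ge\big(\ell(s,\hat\pi(s))+\eta/2\big)+\eta+\tilde p_{s,\hat\pi(s)}v.$$
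Apply Eq. 1, Lem. 6(i) and Eq. 6. $\blacksquare$

With $\ell=1$ and $\pi$ a fastest policy, Lem. 7 gives
$$D_s\le T^{\pi_0}(s)\le\psi(d(s))\le(1+\eta)d(s),\qquad d(s)\le(1+5\eta)D_s. \tag{9}$$
Consequently, for every $\pi\in\Pi_\theta$,
$$d\le U_1^\pi\le b,\qquad(1+\eta)b(s)\le e^{12\eta}\theta D_s\le(1+\alpha)\theta D_s\le2T. \tag{10}$$

All algorithms abort with an arbitrary output if a value in SOLVE exceeds $2T$ or a feasible set is empty. The proofs show that this does not happen when the estimates are accurate.

## Appendix C. Proof of Thm. 1

We work on the event of Lem. 4. Let $\pi\in\Pi_\theta$ be the benchmark policy in the definition of $\mathfrak M$. By Eq. 1 and 7, for $\ell\in\{c,1\}$,
$$U_\ell^\pi(s)\ge\ell(s,\pi(s))+\eta+\hat p_{s,\pi(s)}U_\ell^\pi.$$
Eq. 6 in the model $\hat p$ gives $v^\pi\le U_c^\pi\le2T$ and $w^\pi\le U_1^\pi\le b$. So $\pi$ is feasible, and the output $\hat\pi$ has $v^{\hat\pi}(s_0)\le U_c^\pi(s_0)$.

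Next apply Lem. 6(i) to the empirical Bellman equations of $v^{\hat\pi}$ and $w^{\hat\pi}$. Eq. 6 in the true model gives
$$V^{\hat\pi}\le(1+\eta)v^{\hat\pi},\qquad T^{\hat\pi}\le(1+\eta)w^{\hat\pi}\le(1+\eta)b.$$
The theorem follows from Eq. 8 and 10. $\blacksquare$

## Appendix D. Proof of Thm. 2

Costs are in their original units in this section.

### D.1 The instances

A *move* $(t,C,Q)$, with $t\ge\max\{1,C\}$, is an action that costs $C/t$, stays in place with probability $1-1/t$, and otherwise draws the next state from $Q$.

Suppose that a stationary policy plays move $i$ at $s$ with probability $\pi_i$. It leaves $s$ through that move with probability $\omega_i\propto\pi_i/t_i$, and it plays the move $\omega_it_i$ times in expectation before leaving. Hence
$$T^\pi(s)=\sum_i\omega_i(t_i+Q_iT^\pi),\qquad V^\pi(s)=\sum_i\omega_i(C_i+Q_iV^\pi). \tag{11}$$

Set $\beta:=B/2$, $t_y:=D/4$, $t_x:=t_y/R$ and $m:=\lfloor\Gamma/4\rfloor$. The instance has $m$ gadgets $(x_j,y_j)$ and a complete binary tree rooted at $s_0$. The number of leaves is the largest power of two not exceeding $S/4$. The moves are as follows.

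| State | Move | Duration | Total cost | Destination |
|---|---|---|---|---|
| $y_j$ | pay | $t_y$ | $\beta$ | $g$ |
| $y_j$ | free | $\theta t_y$ | $0$ | $g$ |
| $x_j$ | link | $\theta t_x-t_y$ | $0$ | $y_j$ |
| $x_j$ | pay | $\theta t_x$ | $2\beta$ | $g$ |
| $x_j$ | rush | $t_x$ | $3\beta$ | $g$ |
| any tree node | rush | $D$ | $3\beta$ | $g$ |
| internal node | left, right | $1$ | $0$ | a child |
| leaf | $A-1$ *arms* | $\theta t_y$ | $0$ | $Q_u$ |

There are $K\ge SA/12$ arms. Arm $k$ has its own parameter $u=u^k\in[-1,1]^m$, and
$$Q_u(x_j):=\frac{1+\gamma u_j}{2m},\qquad Q_u(y_j):=\frac{1-\gamma u_j}{2m},$$
where $\gamma\in(0,1]$ is chosen below. Spare actions duplicate existing moves. Spare states go to $g$ in one step at no cost. Only the $u^k$ are unknown.

All moves are valid, because $t_x\ge\max\{1,3\beta\}$ and $\theta t_x-t_y\ge t_y$. Supports have size at most $2m+1\le\Gamma$. We have $D_{x_j}=t_x$ and $D_{y_j}=t_y$. Since $\theta t_y\ge D$, every tree node has $D_s=D$. In particular, the $D_s$ reveal nothing about the parameters.

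### D.2 Values of fast stationary policies

Write $u_j^-:=\max\{-u_j,0\}$ and $F(u):=\frac1m\sum_ju_j^-$. Let $w_k(\pi)$ be the probability that $\pi$, started at $s_0$, leaves the tree through arm $k$. It does not depend on the parameters.

**Lemma 8.** *Every instance above belongs to $\mathfrak M$, and*
$$V_\theta^\star(s_0)=\beta\big(1-\gamma\max_kF(u^k)\big). \tag{12}$$
*Every stationary policy that is deterministic and $R$-fast, or randomized and $(1+R\alpha)$-fast, satisfies*
$$V^\pi(s_0)\ge\beta\Big(1-\gamma\sum_kw_k(\pi)F(u^k)-3\alpha\Big). \tag{13}$$

*Proof.* Fix a $\rho$-fast stationary policy and one gadget. Let $l$ and $r$ be the probabilities of leaving $x$ by link and by rush. Let $q$ be the probability of leaving $y$ by the free move. Eq. 11 gives
$$T^\pi(x)=\theta t_x+(\theta-1)(Rlq-r)\,t_x,\qquad V^\pi(x)=\beta(2-l-lq+r),\qquad V^\pi(y)=\beta(1-q).$$
The constraint $T^\pi(x)\le\rho\theta t_x$ reads
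$$Rlq\le r+(\rho-1)\frac{\theta}{\theta-1}.$$
For a deterministic policy with $\rho=R$, the case $lq=1$ would force $r=0$ and $\theta\le R$, which is false. So $lq=0$. For a randomized policy with $\rho=1+R\alpha$, the bounds $R\ge2$ and $\theta\ge4$ give $lq\le r/2+4\alpha/3$. In both cases $lq\le r/2+\zeta$, with $\zeta=0$ and $\zeta=4\alpha/3$ respectively.

Since $(1-l)(1-q)\ge0$, we have $l\le1-q+lq$. Therefore
$$V^\pi(x)\ge\beta(1+q-2lq+r)\ge\beta(1+q-2\zeta).$$
For any $u_j\in[-1,1]$, it follows that
$$\frac{1+\gamma u_j}2V^\pi(x)+\frac{1-\gamma u_j}2V^\pi(y)\ge\beta(1+\gamma u_jq-2\zeta)\ge\beta(1-\gamma u_j^--2\zeta).$$
Averaging over the gadgets gives $Q_uV^\pi\ge\beta(1-\gamma F(u)-2\zeta)$. By Eq. 11, $V^\pi(s_0)$ is the average of the $Q_{u^k}V^\pi$ with weights $w_k(\pi)$, and of $3\beta$ with the remaining weight. This proves Eq. 13. The case $\zeta=0$ proves "$\ge$" in Eq. 12.

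For the converse, route from $s_0$ to an arm $k$ that maximizes $F(u^k)$, and never rush. In gadget $j$ use (pay, free) if $u_j^k<0$, and (link, pay) otherwise. The expected time is $\theta t_x$ from each $x_j$ and at most $\theta t_y$ from each $y_j$. From a tree node it is at most $\log_2S+2\theta t_y\le\theta D$. This policy lies in $\Pi_\theta$, attains Eq. 12, and has values at most $2\beta=B$. $\blacksquare$

### D.3 Two priors that are hard to distinguish

We use the following result (Cai and Low, 2011, Lem. 1). For every even $M>0$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $M$ moments agree and which satisfy
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=2\Delta_M.$$
Here $\Delta_M$ is the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $M$. By Bernstein's theorem, recalled in the same paper, $M\Delta_M$ has a positive limit. So $\Delta_M\ge c_1/M$ for an absolute constant $c_1>0$.

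Let $M$ be the least even integer that is at least $\log_2(30m)$, and set
$$\Delta:=\Delta_M,\qquad\gamma:=\frac{24\alpha}\Delta,\qquad n_0:=\frac{Mm\,\theta t_y}{4e\gamma^2}.$$
For $c_0$ small enough, $\gamma\le1$. By symmetry, $F$ has some mean $\bar F$ under $\nu_0^{\otimes m}$ and mean $\bar F+\Delta$ under $\nu_1^{\otimes m}$.

Let $\bar\nu_i$ be $\nu_i^{\otimes m}$ conditioned on $F$ being within $\Delta/4$ of its mean. By Chebyshev's inequality, the excluded event has probability at most $4/(m\Delta^2)$. This is at most $1/30$ when $\Gamma_0$ is large enough.

**Lemma 9.** *Draw $u\sim\bar\nu_i$ and then $n\le n_0$ samples from an arm with parameter $u$. The laws of the samples for $i=0$ and $i=1$ are within total variation distance $1/10$.*

*Proof.* Removing the two conditionings changes the distance by at most $2/30$, so consider the product priors. For each sample, reveal whether it stayed in place and, if not, which gadget it entered. The law of this information does not depend on $u$. The number $n_j$ of samples that enter gadget $j$ is binomial with parameters $n$ and $1/(m\theta t_y)$.

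What remains is a sign for each such sample, indicating $x_j$ or $y_j$. Given the revealed information, the sign vectors of different gadgets are independent. In gadget $j$, the density of the signs $\tau\in\{\pm1\}^{n_j}$ with respect to the uniform law is
$$\int\prod_{h=1}^{n_j}(1+\gamma t\tau_h)\,d\nu_i(t)=\sum_{I\subseteq[n_j]}\gamma^{|I|}\Big(\int t^{|I|}d\nu_i\Big)\prod_{h\in I}\tau_h.$$
The terms with $|I|\le M$ agree for $i=0,1$, and all other moments differ by at most $2$. By Cauchy–Schwarz and Parseval's identity, the total variation distance in gadget $j$ is at most $\big(\sum_{r>M}\binom{n_j}r\gamma^{2r}\big)^{1/2}$. For $r>M$,
$$\mathbb E\binom{n_j}r\gamma^{2r}=\binom nr\Big(\frac{\gamma^2}{m\theta t_y}\Big)^r\le\Big(\frac{en\gamma^2}{r\,m\theta t_y}\Big)^r\le4^{-r}.$$
By Jensen's inequality and summation over the gadgets, the total distance is at most $m2^{-M}\le1/30$. $\blacksquare$

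### D.4 Finding the better arm

The last step is a change of measure of the kind used for bandits (Mannor and Tsitsiklis, 2004). Under $\mathbb P_0$, all the $u^k$ are independent with law $\bar\nu_0$. Under $\mathbb P_k$, the law of $u^k$ is changed to $\bar\nu_1$. We first find events $E_k$, determined by the output, such that
$$\mathbb P_k(E_k)\ge\frac34\ \text{ for all }k,\qquad\frac1K\sum_k\mathbb P_0(E_k)\le\frac14. \tag{14}$$

For tasks (a) and (b), let $E_k:=\{w_k(\hat\pi)>1/2\}$. These events are disjoint and $K\ge4$, which gives the second inequality. Under $\mathbb P_k$, $F(u^k)$ exceeds every other $F(u^{k'})$ by at least $\Delta/2$. If the output meets the speed requirement and $E_k$ fails, Lem. 8 gives
$$V^{\hat\pi}(s_0)-V_\theta^\star(s_0)\ge\beta(\gamma\Delta/4-3\alpha)=3\alpha\beta>\varepsilon.$$
So success implies $E_k$, which gives the first inequality.

For task (c), let every $E_k$ be the event that the estimate is below $\beta(1-\gamma(\bar F+\Delta/2))$. By Eq. 12, the true value is at least $\beta\gamma\Delta/4=3\varepsilon$ above this threshold under $\mathbb P_0$, and at least $3\varepsilon$ below it under $\mathbb P_k$. Again Eq. 14 holds.

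Let $N_k$ be the number of calls to arm $k$. The event $E_k^c\cap\{N_k\le n_0\}$ depends on arm $k$ only through its first $\lfloor n_0\rfloor$ samples. The other sample streams and the algorithm's randomness are independent of these samples, and have the same law under $\mathbb P_0$ and $\mathbb P_k$. By Lem. 9,
$$\mathbb P_0(E_k^c,\ N_k\le n_0)\le\mathbb P_k(E_k^c)+\tfrac1{10}\le\tfrac7{20}.$$
Together with Eq. 14, this gives $\frac1K\sum_k\mathbb P_0(N_k>n_0)\ge2/5$. Hence
$$\mathbb E_0\sum_kN_k\ \ge\ \frac25Kn_0\ =\ \Omega\Big(SA\,\frac{m\,\theta D\,M\Delta^2}{\alpha^2}\Big)\ =\ \Omega\Big(\frac{\theta DB^2\Gamma SA}{\varepsilon^2\log\Gamma}\Big).$$
Some instance requires at least this average number of calls. $\blacksquare$

## Appendix E. Proof of Thm. 3

We run one copy of Lem. 5 for each pair, with failure probability $\delta/(SA)$. For a given pair, the samples of the other pairs count as outside randomness. The number of requests is polynomial in $S$, $T$ and $1/\varepsilon$. So $\widetilde O(SA/\kappa^2)=\widetilde O(\theta DB^2SA/\varepsilon^2)$ calls make all the answers accurate with probability at least $1-\delta$. We work on this event and fix any $\pi\in\Pi_\theta$ whose rescaled value satisfies $\|V^\pi\|\le T$.

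**Part (a).** Output the policy of $\mathrm{SOLVE}(c)$. By Lem. 7 and Eq. 8, it has finite expected hitting times and $V^{\hat\pi}\le V^\pi+7\eta T$.

**Part (b): the sets contain a good point.** Let $U:=(U_c^\pi,U_1^\pi)$. We show by induction that each $K_h(s)$ contains a point that is at most $U(s)$ in both coordinates. For $h=0$ this follows from Eq. 10.

Assume the claim for $h$. Then $\langle\lambda,z_{h,\lambda}\rangle\le\langle\lambda,U\rangle$ at all states, for every $\lambda\in\Lambda$. Fix $s$ and let $a:=\pi(s)$. Since $c(s,a)\le T$, the candidates $y_{h,\lambda,a}(s)$ are retained. The functional $e_P$ is subadditive and positively homogeneous, so Lem. 6(iii) and Eq. 7 give
$$\langle\lambda,\ y_{h,\lambda,a}(s)-U(s)\rangle\le-\eta\qquad\text{for all }\lambda\in\Lambda.$$
For a fixed retained candidate $y$, the map $\lambda\mapsto\langle\lambda,y-U(s)\rangle$ is $8T$-Lipschitz. By the choice of grid, every $\lambda\in[0,1]$ therefore has a retained candidate with $\langle\lambda,y-U(s)\rangle\le0$.

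By the minimax theorem, some convex combination of retained candidates is at most $U(s)$ in both coordinates. By Eq. 8 and 10 it lies in $[0,2T]\times[0,b(s)]$, hence in $K_{h+1}(s)$. This completes the induction. In particular, $v_{H,1}\le U_c^\pi$.

**Part (b): the policy attains its point.** Apply Lem. 6(i) to both coordinates of each retained candidate. Then average over the policy's random choice of $(\lambda',a)$, using the concavity of $\psi$:
$$\psi(v_{h,\lambda}(s))\ge\mathbb E\big[c(s,a)+p_{s,a}\psi(v_{h-1,\lambda'})\big],\qquad\psi(w_{h,\lambda}(s))\ge\mathbb E\big[1+p_{s,a}\psi(w_{h-1,\lambda'})\big].$$
At $h=0$ we have $\psi(w_{0,\lambda})=\psi(d)\ge T^{\pi_0}$ by Eq. 9. By induction, the expected time from $s$ with any memory $(h,\lambda)$ is at most
$$\psi(w_{h,\lambda}(s))\le(1+\eta)b(s)\le(1+\alpha)\theta D_s.$$
So the policy is $(1+\alpha)$-fast.

In the same way, the expected cost of the first $H$ steps is at most $\psi(v_{H,1}(s))\le V^\pi(s)+7\eta T$. We now return to the original cost units. By Markov's inequality, the goal is still unreached after $H$ steps with probability at most $2T/H$. The remaining expected cost is then at most $\|T^{\pi_0}\|\le2D$. The total excess over $V^\pi(s)$ is thus at most
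$$7\varepsilon/24+4TD/H\le\varepsilon.$$
The memory takes $(H+1)|\Lambda|$ values. All sets are planar polygons with $O(A|\Lambda|)$ vertices, so the computation is polynomial.

**Lower bound.** Keep the tree of App. D and replace the gadgets by one state $y$ whose only move is $(D,B,g)$. On leaving its leaf, an ordinary arm goes to $y$ with probability $1/2$, and the better arm does so with probability $(1-5\alpha)/2$. Otherwise they go to $g$. All deterministic routes lie in $\Pi_\theta$, and the instances lie in $\mathfrak M$.

For any policy, including a history-dependent one, the probabilities $w_k$ do not depend on which arm is better. If arm $k$ is better and $w_k\le1/2$, the policy loses at least $5\alpha B/4>\varepsilon$.

One sample from the better arm has $\chi^2$-divergence $25\alpha^2/(\theta t_y)$ from a sample of an ordinary arm. This bounds the Kullback–Leibler divergence, so by Pinsker's inequality the conclusion of Lem. 9 holds with $n_0=\theta t_y/(1250\alpha^2)$. The argument of App. D.4 then gives $\frac25Kn_0=\Omega(\theta DB^2SA/\varepsilon^2)$ calls. $\blacksquare$
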